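\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\def\R{\mathbb R}
\def\C{\mathbb C}
\def\Z{\mathbb Z}
\def\ve{\varepsilon}
\def\al{\alpha}
\def\Om{\Omega}
\def\h{\hfill\square}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
{\bf\large Covering Mappings with No Continuous Local Solutions\\ and Applications to Parameterized Generalized Equations}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.} If a Lipschitz mapping $F\colon\R^n\to\R^m$ has the covering property, then the equation $F(x)=p$ is solvable for all $p$ with a linear error bound. It is known that solutions cannot always be chosen continuously near a prescribed parameter. We determine when they can be chosen continuously near at least one parameter: this is guaranteed if and only if $m=1$ or $n=m=2$. In all other dimensions $n\ge m$ we construct Lipschitz covering mappings, with absolute constants and uniformly close to a linear projection, that admit no continuous solution on any open set of parameters. Moreover, on each open set the residuals of continuous approximate solutions are bounded away from zero. It follows that continuity can fail everywhere in parameterized coincidence point and implicit function theorems, and that a globally metrically regular Lipschitz system of three equations in three unknowns need not be strongly regular at any point.}

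\section{Introduction and Initial Discussions}

This paper concerns the dependence on $p$ of solutions to the {\em parameterized coincidence problem}
\begin{equation}\label{cp}
F(x)\cap G(x,p)\ne\emptyset.
\end{equation}
Arutyunov, Mordukhovich and Zhukovskiy \cite{amz} studied \eqref{cp} near a triple with $\bar y\in F(\bar x)\cap G(\bar x,\bar p)$. They assumed that $F$ is closed and covering with modulus $\al$, that $G(\cdot,p)$ is Lipschitz-like with modulus $\ell<\al$, and that $G(\bar x,\cdot)$ is inner semicontinuous. They obtained solutions $\sigma(p)$ satisfying
\[
\|\sigma(p)-\bar x\|\le(\al-\ell)^{-1}\dist\big(\bar y;G(\bar x,p)\big).
\]
They also pointed out that $\sigma$ cannot in general be chosen continuous, and they named the continuity of solutions as the first topic for further study.

The difficulty is already present in the simplest instance of \eqref{cp}, namely
\begin{equation}\label{eq}
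F(x)=p,
\end{equation}
where $F\colon\R^n\to\R^m$ is Lipschitz and covering. The standard obstruction is the {\em winding mapping}
\begin{equation}\label{wind}
W(z):=z^2/|z|\quad(z\in\C),\qquad W(0):=0.
\end{equation}
This is the mapping of \cite[Example~4.2]{amz}, normalized to be positively homogeneous of degree one, as covering at the origin requires. It obstructs continuity at just one parameter: near every $p\ne0$ there is a smooth solution. One may therefore hope that covering gives continuous solutions near most parameters, or at least near some. We decide this question in every dimension.

The known positive results use additional structure. Continuous local solutions exist for smooth mappings with surjective derivative, by the Bartle--Graves theorem \cite{dr}, and for Lipschitz mappings whose generalized Jacobians have full rank \cite{aiz}. A strengthened covering property that includes continuous solvability is stable under Lipschitz perturbations \cite{az}. A proper mapping whose Lipschitz and covering moduli are sufficiently close is a fibration \cite{xy}. If $n=m$ and the fibers are discrete, then $F$ is a local homeomorphism on a dense open set \cite{v}.

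In Banach space geometry, Lipschitz covering mappings are called {\em Lipschitz quotients} \cite{bjlps}. Those of the plane onto itself are described in \cite{jlps}. Cs\"ornyei \cite{cs} found one from $\R^3$ onto $\R^2$ that is constant on a plane. In the purely topological setting, Wilson \cite{w} constructed open mappings of three-dimensional manifolds all of whose fibers are Cantor sets. Lipschitz covering mappings are much more rigid than this: they are differentiable almost everywhere, with uniformly surjective derivatives.

We prove that, despite this rigidity, \eqref{eq} may have no continuous solution on {\em any} open set as soon as $n\ge3$ and $m\ge2$. There are two basic cases, and they need different constructions. For $\R^3\to\R^2$, we split a regular fiber into two fibers of multiplicities $3$ and $-2$, neither of which carries a continuous local solution. For $\R^3\to\R^3$, we create additional solutions by folding and then restore covering at the folds by a self-similar procedure.

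Section~\ref{prel} collects definitions and tools. Section~\ref{sec:main} states the main theorem and reduces it to the two basic cases, which are proved in Sections~\ref{sec:under} and~\ref{sec:square}. Section~\ref{sec:appl} gives consequences for generalized equations, optimal value functions and strong regularity. Section~\ref{conc} contains closing remarks.

\section{An Overview of the Tools}\label{prel}

We write $B(x,r)$ for the closed Euclidean ball. A mapping $F\colon\R^n\to\R^m$ is {\em $\al$-covering} if
\begin{equation}\label{cov}
B\big(F(x),\al r\big)\subset F\big(B(x,r)\big)
\end{equation}
for all $x$ and all $r>0$. Equivalently, $F$ is globally metrically regular with modulus $1/\al$. For $L>1$, we call $F$ {\em $L$-admissible} if it is $L$-Lipschitz and $(1/L)$-covering. Since balls are compact, a uniform limit of $L$-admissible mappings is $L$-admissible.

\begin{Definition}{\bf(nowhere continuous solvability).} A mapping $F\colon X\to\R^m$ on a normed space is {\rm nowhere continuously solvable} if for every nonempty open set $O\subset\R^m$ there is $\ve_O>0$ such that
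\begin{equation}\label{ncs}
\sup_{p\in O}\big|F\big(\sigma(p)\big)-p\big|\ge\ve_O\quad\mbox{for every continuous }\;\sigma\colon O\to X.
\end{equation}
\end{Definition}

In particular, every right inverse of such a mapping has a dense set of discontinuities. We verify covering by the following standard criterion.

\begin{Lemma}{\bf(pointwise covering criterion).}\label{point} Let $F\colon\R^n\to\R^m$ be continuous. If at each $x$ the inclusion \eqref{cov} holds for a sequence of radii tending to zero, then $F$ is $\al$-covering.
\end{Lemma}
{\bf Proof}. Fix $x_0$, $y$ and $0<\beta<\al$, and let $x$ minimize $|F(\cdot)-y|+\beta|\cdot-x_0|$. If $F(x)\ne y$, a small step of length at most $r$ lowers the first term by $\al r$, which is impossible. Hence $F(x)=y$ and $|x-x_0|\le|F(x_0)-y|/\beta$. Let $\beta\uparrow\al$ and use compactness. $\h$\medskip

Thus admissibility can be checked locally. We also use it on the flat cylinder $\R^2\times(\R/\Z)$, whose mappings we identify with periodic mappings of $\R^3$. Given $L$, a point is {\em good} for $F$ if $F$ is $C^\infty$ near it and all $m$ singular values of its derivative lie in $(1/L,L)$.

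\begin{Lemma}{\bf(straightening).}\label{str} Let $F$ be an $L$-admissible mapping of $\R^3$ or of the cylinder into $\R^m$, $m\in\{2,3\}$. Let $Z$ be a compact component of $F^{-1}(y_0)$ consisting of good points, so that $Z$ is a point or a circle. Then $F$ can be changed arbitrarily little, in an arbitrarily thin neighborhood of $Z$, so that this neighborhood consists of good points, the fiber over $y_0$ is unchanged, and
\[
F=y_0+z\quad\mbox{near }\;Z.
\]
Here $z\in\R^m$ is the normal coordinate given by a smooth orthonormal frame along $Z$.
\end{Lemma}
{\bf Proof}. Let $s$ be the arc length on $Z$; it is absent if $Z$ is a point. By polar decomposition we can choose the frame so that $F=y_0+A(s)z+O(|z|^2)$, where $A(s)$ is symmetric with eigenvalues in $(1/L,L)$. For small $\ve>0$, take a smooth $\chi\colon[0,\infty)\to[0,1]$ that vanishes near $0$, equals $1$ on $[\ve,\infty)$, and satisfies $|t\chi'(t)|\le\ve$. Replace $F$ by
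\[
y_0+z+\chi(|z|)(F-y_0-z).
\]
For $|z|\le\ve$ its derivative in $(z,s)$ is $\big((1-\chi)I+\chi A(s),\,0\big)+O(\ve)$, so these points are good. Its value is $y_0+((1-\chi)I+\chi A(s))z+O(|z|^2)$, which differs from $y_0$ when $z\ne0$. $\h$\medskip

We need three facts from piecewise linear (PL) topology.
\begin{itemize}
\item The double cover of a PL $3$-ball branched along an unknotted arc with ends on the boundary is a PL ball. The double cover branched along an unknotted interior circle is $S^2\times[0,1]$. Both projections are open.
\item {\em Disc theorem} \cite[Chapter~3]{rs}. Two orientation-preserving PL embeddings of a cube into a connected open set $D\subset\R^3$ differ by a PL homeomorphism with compact support in $D$.
\item Suppose that $F\colon\R^3\to\R^3$ is PL near $x$, is open at $x$, and has invertible linear parts $A$ with $\|A^{-1}\|\le1/\al$. Then \eqref{cov} holds at $x$ for all small $r$, because $F$ is conical near $x$.
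\end{itemize}

\section{Continuous Solvability Theorem}\label{sec:main}

A Lipschitz covering mapping from $\R^n$ to $\R^m$ exists only if $n\ge m$. The following theorem treats all such pairs.

\begin{Theorem}{\bf(continuous solvability in all dimensions).}\label{main} Let $n\ge m\ge1$.

{\bf(i)} If $m=1$ or $n=m=2$, then every Lipschitz covering mapping $F\colon\R^n\to\R^m$ has a continuous right inverse near each $p\in\R^m$ outside a finite set.

{\bf(ii)} There is an absolute constant $L$ with the following property. If $n\ge3$, $m\ge2$ and $\ve>0$, then there is an $L$-admissible, nowhere continuously solvable mapping $F\colon\R^n\to\R^m$ with
\[
|F(x)-(x_1,\ldots,x_m)|\le\ve\quad\mbox{for all }\;x\in\R^n.
\]
\end{Theorem}
{\bf Proof}. Let $m=1$ and let $F$ be $\al$-covering. Fix $x_0\in F^{-1}(0)$. For $\delta>0$ choose successively points $x_k$, $k\in\Z$, with $F(x_k)=k\delta$ and $|x_{k+1}-x_k|\le\delta/\al$. Interpolating linearly and letting $\delta\downarrow0$, we get a Lipschitz right inverse on $\R$ by the Arzel\`a--Ascoli theorem.

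If $n=m=2$, then by \cite{jlps} we have $F=P\circ h$, where $P$ is a complex polynomial and $h$ is a homeomorphism of the plane. Only the critical values of $P$ need to be excluded. This proves (i).

Assertion (ii) is proved for $(n,m)=(3,2)$ in Theorem~\ref{32} and for $(n,m)=(3,3)$ in Theorem~\ref{33}. All its properties pass from $F$ to the mappings $(x,t)\mapsto F(x)$ and $(x,t)\mapsto(F(x),t)$, $t\in\R$. To check \eqref{ncs} for the latter, restrict $\sigma$ to a slice on which the last parameter is constant. These two operations give every pair $n\ge m\ge2$ with $n\ge3$. $\h$

\section{Underdetermined Systems}\label{sec:under}

We first construct a periodic modification of the projection $\C\times\R\to\C$. It is equivariant under a screw motion, and so covering in the angular direction is automatic.

\begin{Lemma}{\bf(splitting a fiber).}\label{model} There are constants $L_0,R,\rho_0$ and an $L_0$-admissible mapping $S\colon\C\times\R\to\C$, $2\pi$-periodic in the second variable, such that:

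{\bf(i)} $S(z,t)=z$ for $|z|\ge R$.

{\bf(ii)} $S$ is smooth outside the preimage of the origin and of one circle.

{\bf(iii)} If $N$ is a positive multiple of $6$, then no loop in $\C\times(\R/2\pi N\Z)$ on which $0<|S|<\rho_0$ is mapped by $S$ to a loop of winding number $1$ about the origin.
\end{Lemma}
{\bf Proof}. Let $\Psi$ be a diffeomorphism of $\C$ with $\Psi(1)=0$ that is the identity outside a disc. Put $w(\zeta):=\Psi(W(\zeta))$ with $W$ from \eqref{wind}. The mapping $w$ is Lipschitz and covering, and it is smooth for $\zeta\ne0$. It vanishes only at $\pm1$, where it is an orientation-preserving local coordinate. Since $3-2=1$, there is a smooth $\omega\colon\C\setminus\{\pm1\}\to S^1$ such that
\[
\omega=(w/|w|)^3\;\mbox{ near }1,\qquad\omega=(w/|w|)^{-2}\;\mbox{ near }-1,\qquad\omega=\zeta/|\zeta|\;\mbox{ near }\infty.
\]
Define
\[
S(z,t):=e^{it}|w(\zeta)|\,\omega(\zeta),\quad\mbox{where }\;\zeta:=e^{-it}z,
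\]
with the value $0$ when $\zeta=\pm1$. Properties (i) and (ii) are immediate.

Near a point with $\zeta\ne\pm1$, we use the smooth coordinates $(\zeta,s)$ defined by $e^{is}=e^{it}\omega(\zeta)$. Then $S=|w(\zeta)|e^{is}$. This mapping is locally Lipschitz and locally covering, because the positive function $|w|$ has these properties. Near $\zeta=1$ and $\zeta=-1$ we use the coordinates $(w,t)$, in which
\begin{equation}\label{tubes}
S=e^{it}w^3/|w|^2\quad\mbox{and}\quad S=e^{it}\bar w^2/|w|,
\end{equation}
respectively. These mappings are locally Lipschitz, and they are covering in $w$. Periodicity, (i) and Lemma~\ref{point} give admissibility.

If $\rho_0$ is small, a loop as in (iii) stays in one of the two regions where \eqref{tubes} holds. The winding number of its image is then $Nj+3k$ or $Nj-2k$ with integers $j,k$. It is divisible by $3$ or by $2$. $\h$

\begin{Theorem}{\bf(two equations in three unknowns).}\label{32} Assertion {\rm(ii)} of Theorem~{\rm\ref{main}} holds for $(n,m)=(3,2)$.
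\end{Theorem}
{\bf Proof}. Fix $L>L_0$ and a countable base $O_1,O_2,\ldots$ of open discs in $\C$. We construct $L$-admissible mappings $F_k\colon\C\times(\R/\Z)\to\C$, starting from the projection $F_0$. Each will be at bounded distance from $F_0$, and hence proper. Each will map the set of points that are not good into a nowhere dense set.

Given $F_{k-1}$, choose $y_k\in O_k$ whose fiber consists of good points. This fiber is a finite union of circles. Apply Lemma~\ref{str} to each of them. Near a circle of length $l$, replace $y_k+z$ by
\[
y_k+\delta S(z/\delta,s/\delta),\qquad\delta:=l/(2\pi N),
\]
where $N$ is a large multiple of $6$. This changes the mapping only where $|z|\le\delta R$. The coordinates $(z,s)$ have local distortion $1+O(\delta)$ there, so the resulting mapping $F_k$ is $L$-admissible and its smooth points in this tube are good. The new nonsmooth points are mapped into the union of $\{y_k\}$ and finitely many circles. We can make $\|F_k-F_{k-1}\|_\infty$ as small as we wish.

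By properness, the preimage of a small disc about $y_k$ lies in the modified tubes. By Lemma~\ref{model}(iii), there is $\rho_k>0$ with $B(y_k,2\rho_k)\subset O_k$ such that no loop in $\{0<|F_k-y_k|<2\rho_k\}$ has an image winding once about $y_k$.

Choose the successive changes so small that $F_k$ converges uniformly to a mapping $F$ with $\|F-F_0\|_\infty\le\ve$ and $\|F-F_k\|_\infty\le\rho_k/2$ for all $k$. Then $F$ is $L$-admissible. Suppose that $\sigma$ is continuous on $O_k$ and that $|F(\sigma(p))-p|<\rho_k/2$ there. Then $|F_k(\sigma(p))-p|<\rho_k$. The restriction of $\sigma$ to the circle $|p-y_k|=\rho_k$ is therefore a loop of the excluded kind. This proves \eqref{ncs} for $F$ and for its periodic lift to $\R^3$. $\h$

\section{Square Systems}\label{sec:square}

The main task here is to construct a noninjective admissible mapping of $\R^3$ that is the identity outside a cube. A fold creates additional preimages, but it destroys openness. We repair a fold by bringing to each of its small pieces a piece of another sheet whose image extends across it. The additional sheets have folds of their own. We therefore use infinitely many of them, with sizes tending to zero at the boundary of the region being modified, so that they can serve one another.

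In the construction we use the maximum norm. We write $Q(y,r)$ for its closed balls, $tQ(y,r):=Q(y,tr)$, and $K:=Q(0,1)$.\medskip

{\bf The cell.} Let $\tau$ be a small power of $2$, and put $A:=K\setminus\inte Q(0,1-\tau)$. Divide $\partial K$ into squares of side $\tau$, and for each center $q$ put $V_q:=Q(q,\tau)$. For $q=(q_1,q_2,1)$ define
\[
E_q:=Q\Big(\big(q_1-\tfrac58\tau\sgn q_1,\;q_2-\tfrac58\tau\sgn q_2,\;1-\tfrac{31}{32}\tau\big),\;\tfrac1{32}\tau\Big),
\]
and define $E_q$ symmetrically for the other faces. The cubes $E_q\subset A\cap V_q$ are more than $\tau/16$ apart. One face of $E_q$, called its {\em gate}, lies both on $\partial V_q$ and on the inner boundary of $A$. The rest of $E_q$ is interior to both sets. Let $\lambda_q\subset E_q$ be an arc through the center of $E_q$ made of three sides of an axis-parallel square whose fourth side lies inside the gate. We use the same position of this arc in every $E_q$.

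Glue a copy $K^-$ of $K$ to a copy of $A$ along $\partial K$. This gives a ball. Take also disjoint copies of all the $V_q$. For each $q$, remove the copies of $E_q$ from $A$ and from $V_q$, and insert the double cover of $E_q$ branched along $\lambda_q$. This cover is trivial over the five faces other than the gate, and we attach it along these two discs. Each $V_q$ is thereby joined to the first ball by a single handle.

The result is a PL ball $U$ with a natural projection $f_0\colon U\to Q(0,1+\tau)$. We call it the {\em cell}, and we call $\partial K^-$ its {\em fold}. The mapping $f_0$ is open at all interior points of $U$ off the fold. We identify $U$ with $K$ by a PL homeomorphism with rational vertices, chosen so that $\inte U\setminus K^-$ contains $Q(0,1/2)$ and $f_0$ preserves orientation on this set.

By a {\em base} we mean one of the following two pairs $(f,\Om)$ on $K$:
\[
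({\rm id},\ \inte K)\qquad\mbox{or}\qquad(f_0,\ \inte U\setminus K^-).
\]

\begin{Proposition}{\bf(replacement by smaller cells).}\label{repl} One can choose $\tau$ and $\mu\ge8\tau$ so that the following holds for either base. There are a Lipschitz mapping $g\colon K\to\R^3$, constants $C,\theta>0$, cubes $B_i=Q(y_i,r_i)$, and pairwise disjoint cubes $P_i=Q(p_i,\theta r_i)\subset\Om$, $i=1,2,\ldots$, such that:

{\bf(a)} $g=f$ outside $\Om$. On $\Om$ the mapping $g$ is locally PL and has only finitely many linear parts, all invertible.

{\bf(b)} $g(p_i+\theta r_ix)=y_i+r_if_0(x)$ for $x\in K$, and $g$ is open at all points of $\Om$ off the folds of the cells $P_i$.

{\bf(c)} For each $z\in\Om$ there is $z'\in\Om\setminus\bigcup_iP_i$ with $g(z')=f(z)$ and $|z'-z|\le C\dist(z;\partial\Om)$.

{\bf(d)} $(1+\mu)B_i\subset g\big(K\cap Q(p_i,Cr_i)\big)$.

\noindent For the second base we have in addition:

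{\bf(e)} $\theta=1$, $r_i\le\tau$, and $g(K)\subset Q(0,1+2\tau)$.

{\bf(f)} If $x\in\partial K^-$, then $Q(f_0(x),r)\subset g\big(K\cap Q(x,Cr)\big)$ for a sequence of radii $r\downarrow0$.
\end{Proposition}
{\bf Proof}. The base is a finite complex of cubes, each mapped homeomorphically by $f$ onto a cube. Give it the length metric that makes these restrictions isometries, and let $\rho$ be the distance to $\partial\Om$. Since $f$ is open on $\Om$, every segment from $f(x)$ of length less than $\rho(x)$ lifts to a path from $x$ of the same length. For the second base this implies $\rho\le\tau$. We say that objects are {\em near} each other if their distance in the metric $ds/\rho$ is bounded by a constant.

Uniformity of the construction is obtained by a finiteness device familiar in Lipschitz topology; cf.\ \cite{tv}. We shall have countably many {\em sites} $x_i\in\Om$ with scales $r_i$ comparable to $\rho(x_i)$, each near boundedly many others. The {\em pattern} of a site is the part of the whole configuration within a prescribed $ds/\rho$-distance from it, magnified by $1/r_i$ and taken up to translation. It includes $f$, $\rho$, and all objects constructed so far. Initially there are finitely many patterns for each prescribed distance.

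Suppose that boundedly many PL choices have to be made near each site, and that they can be made whatever was chosen at other sites. Color the sites with finitely many colors so that sites of equal color do not interact. Treat the colors in turn, and make the same choices for the same pattern. Then the number of patterns remains finite. All choices below are made in this way. Consequently, positive separations near $x_i$ are at least a constant times $r_i$, and the PL mappings have finitely many linear parts.

The complex $\Om$, magnified by $1/\tau$, has a finite list of local shapes that does not depend on $\tau$. Hence {\em the patterns and constants in Steps~{\rm1} and~{\rm2} do not depend on $\tau$}. The identification of $U$ with $K$ is not used before Step~5.\medskip

{\bf Step 1: sites and suppliers.} We take the following sites $x_i$ and cubes $B_i$ of radius $r_i$. The last two kinds occur only for the second base.
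\begin{itemize}
\item[(I)] For each $r\in2^{\Z}$, all $x\in\Om$ with $f(x)\in\frac r4\Z^3$ and $4r\le\rho(x)\le16r$, with the cube $Q(f(x),r)$.
\item[(II)] The center $q$ of each sheet $V_q$, with the cube $Q(q,\frac{63}{64}\tau)$.
\item[(III)] For each dyadic square in $\partial K$ with side $r\le\tau/2$ and center $c$, the point of $A$ at depth $r/4$ below $c$, with the cube $Q(c,r)$.
\end{itemize}
We claim that for each $i$ and each $y\in B_i$ there is an index $j$, called a {\em supplier} of $i$, such that:
\begin{equation}\label{sup}
\begin{array}{c}
y\in\inte B_j,\quad\Lambda^{-1}\le r_j/r_i\le\Lambda:=1000,\quad\mbox{and some path in }\Om\\
\mbox{from }x_i\mbox{ to }x_j\mbox{ stays near }x_i\mbox{ and has image in }\inte B_i\mbox{ or in }\inte B_j.
\end{array}
\end{equation}

At a site of kind (II) we have $\rho=\tau$. Indeed, a shorter path from $q$ has image in $\inte V_q$. After reaching the cover of $E_q$ it has less than $\tau/16$ of its length left, so it reaches neither the fold nor another $E_{q'}$. Thus $\frac{64}{63}r_i\le\rho(x_i)\le16r_i$ for kinds (I) and (II).

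For these two kinds, lift the segment from $f(x_i)$ to $y$, and let $z$ be the endpoint of the lift. Then $r_i/63\le\rho(z)\le17r_i$. Choose $r\in2^{\Z}$ with $6r\le\rho(z)<12r$. Stop the lift $r/4$ before its end, or stay at $x_i$ if it is shorter than that. Then lift a segment of length at most $r/8$ ending in $\frac r4\Z^3$. We arrive at a site of kind (I) and scale $r$ that satisfies \eqref{sup}, with the image of the path in $\inte B_i$.

A cube of kind (III) with $r<\tau/2$ lies in the interior of the cube of the parent square, and the two sites are joined by a segment in $A$. If $r=\tau/2$, the cube lies in $Q(q,3\tau/4)$ for some $q$, and we use the site $q$ of kind (II). The path runs in $A$ to the branch point over the center of $E_q$, and then in $V_q$ to $q$. It can be kept over $\inte Q(q,\frac{63}{64}\tau)$. This proves the claim.

Fix finitely many suppliers and paths for each $i$. By compactness and the finiteness of patterns there is $\mu\in(0,1/8)$ with the following properties. The cubes $(1-4\mu)B_j$ of the suppliers cover $(1+2\mu)B_i$. We have $f(x_i)\in(1-4\mu)B_i$. The image of each path lies in $(1-4\mu)B_i$ or in $(1-4\mu)B_j$.\medskip

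{\bf Step 2: additional sheets.} Put $d:=3(6\Lambda^5+1)^2+1$. Replace each site and its cube by $d+1$ copies. The suppliers of a copy are all copies of the original suppliers, except itself. Translate each cube by at most $\mu r_i$, and perturb the sites and paths slightly into general position. Keeping the notation, we obtain the following.
\begin{itemize}
\item Each point of $(1+\mu)B_i$ lies in $(1-3\mu)B_j$ for at least $d$ suppliers $j$.
\item Among sites connected by at most four supplier relations, parallel faces of the cubes lie in distinct planes, and no point $f(x_k)$ lies in one of these planes.
\item The sites are distinct. Each $x_i$ is joined to each of its suppliers $x_j$ by a polygonal arc $\beta_{ij}$ that avoids the branch points and the other sites. The mapping $f$ is injective on $\beta_{ij}$ and maps it into $(1-2\mu)B_i$ or into $(1-2\mu)B_j$.
\end{itemize}
Choose small disjoint cubes $N_i$ centered at the sites, on which $f$ is an isometry. Make them so small that their images avoid the planes just mentioned, that $\beta_{ij}$ meets no $N_k$ with $k\ne i,j$, and that $f(N_i)$ and $f(N_j)$ are disjoint and meet $f(\beta_{ij})$ only in its end segments.

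Glue two copies $B_i^+$ and $B_i^-$ of $B_i$ along their boundaries to form a $3$-sphere. Remove the interior of $N_i$ from $\Om$ and that of $f(N_i)$ from $B_i^+$. Join the two boundary spheres by the double cover of $f(N_i)$ branched along the boundary of a small interior square. We call this cover the $i$th {\em neck}. In effect, $N_i$ has been replaced by another PL ball. Identify that ball with $N_i$, keeping the boundary fixed. The projections now define a mapping $f_1\colon\Om\to\R^3$, which is open off the spheres $\partial B_i^-$. We regard the sheets $B_i^\pm$ as subsets of $\Om$, and we measure objects in them by their images.

For the second base, there are $O(r^{-2})$ sites of scale comparable to $r\le\tau$. Hence
\begin{equation}\label{vol}
\sum_ir_i^3\le C_0\tau
\end{equation}
with $C_0$ independent of $\tau$. We now fix $\tau$ so small that $10^4C_0\tau<1$, and that $\Lambda^4\tau r_i$ is less than $\mu r_i$ and less than all the separations obtained in this step. These include the width of a neighborhood of $\beta_{ij}$ that $f$ maps homeomorphically.\medskip

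{\bf Step 3: reserving the parts of the cells.} Write $B_i=Q(y_i,r_i)$, $V_{i,q}:=y_i+r_iV_q$ and $E_{i,q}:=y_i+r_iE_q$. To each pair $(i,q)$ we assign a supplier $j$ of $i$ with $V_{i,q}\subset(1-2\mu)B_j$, and we {\em reserve} the copy of $V_{i,q}$ in $B_j^+$. We require that
\begin{equation}\label{sparse}
\mbox{any two cubes reserved in }B_j^+\mbox{ are more than }2\Lambda^2\tau r_j\mbox{ apart}.
\end{equation}

The assignments can be made one at a time. There are at least $d$ candidates for $(i,q)$. A candidate $j$ is excluded only by a cube $V_{k,q'}$ already reserved in $B_j^+$ whose center is within $3\Lambda^3\tau r_i$ of the center of $V_{i,q}$. By the separation of parallel faces, all such centers lie on at most three faces of cubes $B_k$. On each face they are at least $\tau r_k\ge\Lambda^{-2}\tau r_i$ apart. Hence there are at most $3(6\Lambda^5+1)^2<d$ such cubes, and each excludes one candidate.

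Reserve also $B_i^-$ and the shell $y_i+r_iA$ of $B_i^+$. The sets reserved for different indices $i$ are disjoint, and they avoid the necks. For each $i$ we now have all the parts of a cell. It remains to join them.\medskip

{\bf Step 4: joining the parts.} Let $j$ be assigned to $(i,q)$. We construct an embedded polygonal arc $\gamma\subset\R^3$ that starts at the image of a branch point $b$ of a neck and ends perpendicularly at the center of the gate of $E_{i,q}$. Its two lifts from $b$ will end in $B_i^+$ and $B_j^+$. They will contain no other branch point and will meet the reserved sets only at their ends.

Call the images of the cubes reserved in $B_i^+$ or in $B_j^+$ {\em obstacles}. By \eqref{sparse}, a cube of either family meets at most one cube of the other. Each component of the union of the obstacles is therefore one cube or the union of two intersecting cubes. It has arbitrarily tight neighborhoods that are balls, so an arc can be diverted around it by a displacement of at most $5\Lambda^2\tau r_i$. The obstacles stay away from $f(N_i)$ and $f(N_j)$.

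Suppose that $f(\beta_{ij})\subset(1-2\mu)B_i$; in the other case interchange $i$ and $j$ in this paragraph. Start at an interior point $b$ of an edge of the branch curve in the $i$th neck, and leave $f(N_i)$. One lift enters the original base and the other enters $B_i^+$. Follow $f(\beta_{ij})$, going around the obstacles, until $f(N_j)$ is reached. By the choice of $\tau$, the first lift follows $\beta_{ij}$. Now cross $f(N_j)$, piercing its small square once. This takes the first lift into $B_j^+$, while the second stays in $B_i^+$.

Continue to the gate inside the open box $\inte\big((1-\tau)B_i\cap(1-\tau)B_j\big)$, avoiding $f(N_i)$, $f(N_j)$ and the obstacles. These sets do not disconnect the box, since the components that meet its boundary are single small cubes. They do not block the gate, by \eqref{sparse} and because the cubes reserved in $B_i^+$ lie in $(1-2\mu)B_i$. By general position, we can make $\gamma$ embedded and the lifts for different pairs $(i,q)$ disjoint.

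Let $T$ be the ball formed by $E_{i,q}$, a thin plate extending $E_{i,q}$ beyond its gate, and a thin tube about $\gamma$ ending in that plate. The two lifts determine a set $\widetilde T\subset\Om$ on which $f_1\colon\widetilde T\to T$ is the double cover branched along a short arc $\lambda$ through $f_1(b)$. We take the sets $\widetilde T$ pairwise disjoint. Each meets the reserved sets only in the two copies of $E_{i,q}$.

Push a finger of $\lambda$ along a band that follows $\gamma$ and widens inside the plate. This gives a PL homeomorphism $\psi$ of $T$, fixed on $\partial T$, with
\[
\psi(\lambda)\cap E_{i,q}=y_i+r_i\lambda_q.
\]
Put $f_2:=\psi\circ f_1$ on each $\widetilde T$, and $f_2:=f_1$ elsewhere. Then $f_2$ is still open off the spheres $\partial B_i^-$. Its restriction to $\widetilde T\cap f_2^{-1}(E_{i,q})$ is the double cover of $E_{i,q}$ branched along $y_i+r_i\lambda_q$. Over the five faces other than the gate, this cover is attached to the shell of $B_i^+$ and to the reserved cube $V_{i,q}$. This is exactly the gluing that defines the cell. We have thus obtained orientation-preserving PL embeddings $e_i\colon U\to\Om$, with disjoint images near $x_i$, such that
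\begin{equation}\label{cells}
f_2\circ e_i=y_i+r_if_0.
\end{equation}

Neither Step~2 nor the present step loses any values. Each value in $B_i$ is attained by $f_2$ near $x_i$. Each value $f(z)$, $z\in\Om$, is attained by $f_2$ near $z$ and outside all the cells $e_i(U)$. For the latter, note that $f_1$ attains this value at $z$ or in a neck. If that point lies in some $\widetilde T$, then its value lies in $T\setminus E_{i,q}$, and any $f_2$-preimage in $\widetilde T$ will do.\medskip

{\bf Step 5: restoring the scale.} We now use the Euclidean coordinates of $K$, and constants may depend on $\tau$. Since the identification of $U$ with $K$ is PL with rational vertices, including it and the dyadic Whitney cubes of $\Om$ in the configuration leaves the number of patterns finite. We seek a locally PL homeomorphism $h$ of $\Om$, with finitely many patterns and moving each point to a point near it, such that
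\begin{equation}\label{park}
h(e_i(x))=p_i+\theta r_ix,\qquad x\in K.
\end{equation}
The disc theorem, applied in disjoint regular neighborhoods of the cells, gives \eqref{park} with some small $\theta$. This suffices for the first base.

For the second base we must enlarge the shrunken cells to $\theta=1$. A single PL homeomorphism with compact support in $\Om$ clears $Q(0,1/2)$ of all cells. Every Whitney cube $D$, of side $l(D)$, contains a cube of side $c\,l(D)$ free of cells. It also contains boundedly many sites, all with $r_i\le Cl(D)$.

Fix a large integer $s$. Every sufficiently small $D$ is joined, by a chain of Whitney cubes of length bounded in terms of $s$, to a Whitney cube $D^*$ with
\[
2^sl(D)\le l(D^*)\le2^{s+2}l(D),\qquad\dist(D;D^*)\le Cl(D^*).
\]
To find it, move from $D$ towards the barycenter of a simplex, meeting $D$, of a fixed triangulation of $\overline\Om$. Since $\partial\Om$ is a finite polyhedral surface, each $D^*$ arises from at most $C4^s$ cubes $D$. On the other hand, its free cube contains at least $c8^s$ disjoint cubes of any radius $r_i$ that occurs in these $D$. Here $c$ and $C$ do not depend on $s$. For large $s$ we can thus choose in the cubes $D^*$ disjoint cubes $P_i=Q(p_i,r_i)$, free of cells, for all but finitely many $i$. We do this only for those $D$ so small that $D^*$ misses $Q(0,1/2)$.

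The remaining $P_i$ are placed in $Q(0,1/2)$. Enclose each in the interior of a cube whose side is a power of $2$ not exceeding $8r_i$. By \eqref{vol}, these cubes have total volume less than $1$. They can therefore be packed into $Q(0,1/2)$ in order of decreasing size.

Join each shrunken cell to its $P_i$ by an arc near $x_i$, with the arcs disjoint from one another and from all other cells and cubes $P_k$. The resulting sets have disjoint regular neighborhoods. The disc theorem in each neighborhood gives \eqref{park} with $\theta=1$.\medskip

Finally, put $g:=f_2\circ h^{-1}$ on $\Om$ and $g:=f$ elsewhere. The finiteness of patterns gives (a) and the bound $|g-f|\le C\rho$, so $g$ is Lipschitz on $K$. Property (b) follows from \eqref{cells}, \eqref{park} and the openness of $f_2$. The last paragraph of Step~4 gives (c). It also gives (d), because the cubes of the suppliers of $i$ cover $(1+\mu)B_i$. For the second base, $g(K)\subset f_0(K)\cup\bigcup_iB_i\subset Q(0,1+2\tau)$, which completes (e). If $x\in\partial K^-$ and $r\le\tau/2$ is a power of $2$, then $Q(f_0(x),r/4)$ lies in a cube of kind (III) and scale $r$ whose site is within $Cr$ of $x$. This gives (f). $\h$\medskip

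The equality $\theta=1$ in (e) allows us to iterate the replacement without any growth of the constants.

\begin{Theorem}{\bf(noninjective perturbation of the identity).}\label{block} For some $L_1$ there is a noninjective $L_1$-admissible mapping $H\colon\R^3\to\R^3$ that is the identity outside $K$ and is affine near each point of a dense open set.
\end{Theorem}
{\bf Proof}. Let $H_0:={\rm id}$ and $\Om_0:=\inte K$. Let $H_1$ be the mapping $g$ for the first base, extended by the identity, and call its cubes $P_i$ the cells of level $1$. On each cell of level $k$, the mapping $H_k$ is a rescaled copy of $f_0$. Replace it by the correspondingly rescaled mapping $g$ for the second base. This defines $H_{k+1}$ and the cells of level $k+1$. Let $\Om_k$ be the union of the copies of $\inte U\setminus K^-$ in the cells of level $k$. Then $\Om_{k+1}\subset\Om_k$, and $H_{k+1}=H_k$ outside $\Om_k$.

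By (e), the ratio of the source and target scales is the same for all cells. Hence the $H_k$ have a common Lipschitz constant and a common finite set of linear parts. Cells of level $k$ have diameter $O(\tau^k)$, so $H_k$ converges uniformly to a Lipschitz mapping $H$. It follows from (c) that
\begin{equation}\label{keep}
H_k\big(Q(x,r)\big)\subset H\big(Q(x,(C+1)r)\big)\quad\mbox{whenever }\;x\notin\Om_k.
\end{equation}
Indeed, the point $z'$ in (c) lies outside all later cells, so its value is never changed again.

We check the hypothesis of Lemma~\ref{point} with a uniform modulus. Suppose first that there is a least $k$ with $x\notin\Om_k$, so that $H(x)=H_k(x)$. If $x$ is not on the fold of a cell of level $k$, then $H_k$ is PL near $x$ and open at $x$, and \eqref{keep} gives the required inclusions. If $x$ is on such a fold, use (f) and then \eqref{keep} with $k+1$ in place of $k$.

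It remains to consider a point $x$ that lies in cells of all levels. Let $P$ be one of them, and let $Q(y,r)$ be its target cube. By (d), (e) and induction, all later mappings send $P$ into $Q(y,(1+4\tau)r)$, since $2\tau+4\tau^2\le4\tau$. Apply (d), and then \eqref{keep} at a point of $\partial P$. As $\mu\ge8\tau$, we obtain
\[
Q\big(H(x),\mu r/2\big)\subset Q\big(y,(1+\mu)r\big)\subset H\big(Q(x,C'r)\big)
\]
with a uniform $C'$. Here $r$ can be arbitrarily small. Hence $H$ is admissible.

On each copy of $K^-$ the mapping $H$ is PL and reverses orientation, whereas it is the identity outside $K$. Thus it is not injective. Finally, take any ball. If the concentric ball of half the radius meets cells of all levels, then the ball contains a copy of $K^-$. Otherwise $H=H_k$ on the smaller ball for some $k$, and $H_k$ is locally affine on a dense open set by (a) and induction. In both cases $H$ is affine on an open subset of the ball. $\h$

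\begin{Theorem}{\bf(three equations in three unknowns).}\label{33} Assertion {\rm(ii)} of Theorem~{\rm\ref{main}} holds for $(n,m)=(3,3)$.
\end{Theorem}
{\bf Proof}. Fix $L>L_1$ and a countable base $O_1,O_2,\ldots$ of open balls. Starting with $F_0={\rm id}$, we construct $L$-admissible mappings $F_k$ whose good points are dense. Choose a good point of $F_{k-1}$ in $O_k$, apply Lemma~\ref{str} there, and replace $y_0+z$ by $y_0+\delta H(z/\delta)$ with small $\delta$. The resulting $F_k$ is arbitrarily close to $F_{k-1}$. There are points $a_k\ne b_k$ with $F_k(a_k)=F_k(b_k)$ and $B(b_k,|a_k-b_k|)\subset O_k$.

Make the changes so small that the uniform limit $F$ satisfies $\|F-{\rm id}\|_\infty\le\ve$ and $\|F-F_k\|_\infty\le|a_k-b_k|/(4L)$ for all $k$. Then $F$ is proper and $L$-admissible. By covering, it attains the value $F(a_k)$ in $B(b_k,|a_k-b_k|/2)$. Thus $F$ is injective on no nonempty open set.

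Suppose that \eqref{ncs} fails on $O$, so that there are continuous $\sigma_k$ with $F\circ\sigma_k\to{\rm id}$ uniformly on $O$. By the area formula and properness, almost every fiber of $F$ is finite. Choose $y_0\in O$ with a finite fiber, and a ball $D:=B(y_0,2r)\subset O$. For large $k$ we have $\deg(F\circ\sigma_k,D,y_0)=1$. The product formula for the Brouwer degree gives $x\in F^{-1}(y_0)$ with $\deg(\sigma_k,D,x)\ne0$. Passing to a subsequence, we may assume that $x$ does not depend on $k$. For large $k$ the set $\sigma_k(\partial D)$ misses $B(x,r/L)$, and therefore $B(x,r/L)\subset\sigma_k(D)$.

The values with at least two preimages in $\inte B(x,r/L)$ form a nonempty open set. Pick such a value $y$ with a finite fiber, and two of its preimages $a\ne b$ in this ball. Write $a=\sigma_k(u_k)$ and $b=\sigma_k(v_k)$ with $u_k,v_k\in D$. Then $u_k,v_k\to y$. The path $\sigma_k([u_k,v_k])$ joins $a$ to $b$, and $F$ tends to $y$ uniformly on it. However, this path crosses a fixed small sphere about $a$ on which $|F-y|$ is bounded away from zero. This contradiction proves \eqref{ncs}. $\h$

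\section{Generalized Equations and Optimal Value Functions}\label{sec:appl}

The first consequence is that the examples are not isolated.

\begin{Corollary}{\bf(approximation of covering mappings).} Let $X$ be a normed space, let $m\ge3$, and let $\Phi\colon X\to\R^m$ be $\ell$-Lipschitz and $\al$-covering. Then $\Phi$ is a uniform limit of nowhere continuously solvable mappings that are $L\ell$-Lipschitz and $(\al/L)$-covering, where $L$ is an absolute constant.
\end{Corollary}
{\bf Proof}. Take $F\circ\Phi$, with $F\colon\R^m\to\R^m$ from Theorem~\ref{main}(ii) and $\ve\downarrow0$. To get \eqref{ncs} for a continuous $\sigma$, apply \eqref{ncs} for $F$ to $\Phi\circ\sigma$. $\h$\medskip

Next we return to the setting of \cite{amz}. For $F$ from Theorem~\ref{main}(ii) and $G(x,p)=\{p\}$, the hypotheses of \cite[Theorem~3.1]{amz} hold at every solution of \eqref{cp} with $\ell=0$. The same is true of the implicit function theorem \cite[Theorem~4.3]{amz} for the equation $F(x)-p=0$.

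\begin{Corollary}{\bf(Lipschitz optimal values without continuous feasible solutions).} Let $F$ be as in Theorem~{\rm\ref{main}(ii)}.

{\bf(i)} For every nonempty open $O\subset\R^m$ there is $\delta>0$ such that \eqref{cp} has no continuous solution on $O$ whenever $G(x,p)\subset B(p,\delta)$ for all $x$ and $p$.

{\bf(ii)} If $\varphi\colon\R^n\times\R^m\to\R$ is $\kappa$-Lipschitz and bounded below, then the optimal value function $\mu(p):=\inf\{\varphi(x,p)\mid F(x)=p\}$ is $\kappa(L+1)$-Lipschitz. Nevertheless, no choice of feasible points is continuous on any nonempty open set.
\end{Corollary}
{\bf Proof}. For (i), take $\delta<\ve_O$ in \eqref{ncs}. For (ii), each point feasible for $p$ is within $L|p-p'|$ of a point feasible for $p'$. The last claim follows from (i). $\h$\medskip

Recall that $F$ is {\em strongly regular} at $x$ if $F^{-1}$ has a single-valued Lipschitz localization around $(F(x),x)$; see \cite{dr}.

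\begin{Corollary}{\bf(metric regularity without strong regularity).} For every $n\ge3$ there is a globally metrically regular Lipschitz mapping $F\colon\R^n\to\R^n$ that is strongly regular at no point. The solution set of \eqref{eq} is finite for almost every $p$, but it is a nonempty compact set without isolated points for a residual set of $p$.
\end{Corollary}
{\bf Proof}. Take $F$ from Theorem~\ref{main}(ii). It is proper, and the area formula gives the claim about almost every $p$. Since $F$ is open and has no continuous local right inverse, it is injective on no open set. For each open ball $D$, the values with at least two preimages in $D$ therefore form a dense open subset of $F(D)$. Hence the values with exactly one preimage in $D$ form a nowhere dense set. Take the union of these sets over a countable base of balls. $\h$\medskip

As a by-product, these mappings have nondiscrete fibers; the question of discreteness is discussed in \cite[Section~4]{bjlps} and \cite{hm}. A nondiscrete fiber alone would not exclude continuous solutions near other parameters.

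\section{Conclusions}\label{conc}

For Lipschitz mappings between Euclidean spaces, covering guarantees a continuous local solution somewhere only for scalar equations and for planar systems. In all other dimensions, a continuous version of the parameterized coincidence point theorem needs a further hypothesis. This remains so even if a closed nowhere dense set of parameters may be discarded and only approximate solutions are sought.

Two quantitative questions remain. We have not determined the infimum of the ratios of Lipschitz to covering moduli for which the phenomenon occurs in the basic dimensions $(3,2)$ and $(3,3)$. Also, Theorem~\ref{main} shows that every solution may be forced to have a dense set of discontinuities, but it does not decide whether this set can be forced to have full Lebesgue measure.

\end{document}
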